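# How Small Can Out-of-Sample Pricing Errors Be? A Sharp Limit for Latent Factor Models with I.I.D. Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor models are often ranked by their average out-of-sample residuals. For i.i.d. returns, I derive a closed-form lower bound on this score that holds for every sample size and every way of choosing loadings from past data. Under moment and signal-strength conditions, and with a long enough training sample, a feedback version of Risk-Premium PCA attains the asymptotic form of the bound, including its constant. The limit is strictly below the score of the true model.

With strong factors and Gaussian residuals, the true model scores order $T^{-1/2}$ over $T$ periods. The limit is of order $\log T/T$, and a training sample proportional to $T$ attains it. With weak factors only a constant factor can be gained, and attainment is proved for training samples much longer than $T$. In the strong model with $\sqrt T/N\to0$, ordinary rolling-window Risk-Premium PCA benefits from the same effect: over an explicit range of weights, its score improves while its true pricing errors grow.

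## 1. Introduction

### Motivation

Pelger and Lettau (2017) propose Risk-Premium PCA (RP-PCA), which adds a penalty on pricing errors, with weight $\gamma$, to the PCA objective. A penalty is bound to help in sample, so the out-of-sample comparison carries much of the empirical case. They estimate loadings on a rolling window, project the next month's returns on them, and report the root-mean-squared (RMS) pricing error. With $\gamma=100$, RP-PCA beats PCA on 13 of the 14 sets of portfolios in their main out-of-sample table.

This raises two questions.

- How far could any estimator lower this score?
- Does a lower score mean better pricing?

### Contribution

Returns are i.i.d. throughout.

- **Lower bound.** Theorem 1 bounds the mean-square score of every loading rule, even one that knows the distribution of returns. It needs only second moments.
- **Sharp limit.** Under Assumption 2, the best score is asymptotically that of the best exact-pricing model times
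$$\varphi(\kappa)=\frac{1+W_0\big((\kappa-2)/(2\mathrm e)\big)}{\sqrt\kappa}<1 .$$
Here $W_0$ is Lambert's function and $\kappa$ is a signal-to-noise ratio. An explicit estimator attains this value if its training sample is long enough (Theorem 2). The same formula covers weak factors, strong factors and a fixed number of assets.
- **Reversed rankings.** In a strong factor model, rolling RP-PCA has its smallest true pricing errors at $\gamma=0$ and its best score at a much larger weight (Theorem 3 and Corollary 3).
- **Repair.** A hold-out sample gives a score that is unbiased for the true squared pricing errors of every rule (Proposition 1).

### Literature

- **Latent factors.** The strong and weak frameworks are those of Bai (2003) and Onatski (2012). Lettau and Pelger (2020) develop RP-PCA further, and Giglio, Xiu and Zhang (2021) study estimation with weak factors. Chen, Pelger and Zhu (2024) build a cross-sectional $R^2$ from averaged projection residuals. I know of no earlier lower bound for the score studied here, and of no rule shown to beat the rate $T^{-1/2}$.
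- **Model evaluation.** Lewellen, Nagel and Shanken (2010) explain why a good cross-sectional fit can be easy to obtain. West and McCracken (1998) derive the effect of rolling estimation on averaged forecast errors. Theorem 3 is a large-panel counterpart of their calculation, and its constants $1-r/2$ and $1-r/3$ are theirs.
- **Manipulable scores.** Feedback on past errors is the idea behind approachability (Blackwell, 1956) and calibrated forecasting (Foster and Vohra, 1998). Goetzmann, Ingersoll, Spiegel and Welch (2007) show how dynamic strategies manipulate fund performance measures.
- **Control.** Steering at full speed against the predicted miss is a classical principle (Beneš, 1976; Ikeda and Watanabe, 1977). I show that the choice of loadings reduces to such a problem. Fiedler, Jackson, Lacker and Niles-Weed (2026) obtain a control limit for online vector balancing. There a sign is chosen after each vector is seen, whereas here a projection is chosen before.

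### Agenda

Section 2 defines the score and the estimator, and Section 3 illustrates the mechanism. Section 4 gives the general limit and applies it to weak and strong factors. Section 5 presents the hold-out score and Section 6 concludes. Proofs are in the Appendix.

## 2. The Model

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. There are $T_0$ training periods $t\le0$ and $T$ evaluation periods $t=1,\dots,T$.

**Assumption 1 (Returns).** Excess returns $X_t\in\mathbb R^N$ are i.i.d. with mean $\mu\ne0$ and covariance $\Sigma$. They are adapted to a filtration $(\mathcal F_t)$, and $X_t$ is independent of $\mathcal F_{t-1}$.

### Out-of-sample objective

Fix $1\le K<N$. A *loading rule* is any sequence of $\mathcal F_{t-1}$-measurable $N\times K$ matrices $\Lambda_t$. Let $M_t$ be the orthogonal projection onto the complement of the column space of $\Lambda_t$. Define
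$$R_t=\sum_{s=1}^tM_sX_s,\qquad \hat\alpha=\frac{R_T}{T},\qquad \mathrm{RMS}=\frac{|\hat\alpha|}{\sqrt N}.$$
The vectors $M_tX_t$ are the out-of-sample residuals of Pelger and Lettau (2017). Their slides leave the aggregation over time implicit. I take each asset's alpha to be its average residual.

The conditional mean of $M_tX_t$ is $M_t\mu$. The *true pricing error* $\mathrm{PE}$ is therefore defined by
$$\mathrm{PE}^2=\frac1{NT}\sum_{t=1}^T|M_t\mu|^2 .$$

**Definition 1 (Benchmark).** With minima taken over orthogonal projections of rank at least $N-K$, let
$$U_0=\min_M\operatorname{tr}(M\Sigma),\qquad U=\min_{M:\,M\mu=0}\operatorname{tr}(M\Sigma).$$
These are the variances left unexplained by population PCA and by the best exact-pricing model. When $U>0$, put
$$\mathrm{RMS}_0=\sqrt{\frac U{NT}},\qquad \kappa=\frac{T|\mu|^2}{U}.$$

If $M_t\mu=0$ for all $t$, then $R_t$ is a martingale and $E[\mathrm{RMS}^2]\ge\mathrm{RMS}_0^2$. Equality holds for the best constant loadings.

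⇒ A rule that beats the benchmark in mean square must misprice assets.

**Definition 2 (Limit function).** For $\kappa>0$, let $L(\kappa)$ be the positive solution of
$$\int_0^Lx\,\mathrm e^x\,dx=1+(L-1)\mathrm e^L=\frac\kappa2 ,$$
and let $\varphi(\kappa)=L(\kappa)/\sqrt\kappa$.

The integral is increasing and convex in $L$ and exceeds $L^2/2$. Hence $L$ is increasing and concave, $L(0+)=0$, and $\varphi<1$. Also, $L(\kappa)\sim\log\kappa$ as $\kappa\to\infty$.

### Estimator: steered RP-PCA

1. Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of the training sample.
2. Choose $K-1$ orthonormal columns $V$, orthogonal to $\hat\mu$, to maximize $\operatorname{tr}(V^\top\hat\Sigma V)$.
3. In period $t$, use $\Lambda_t=(b_t,V)$, where
$$b_t=\frac{\hat\mu}{|\hat\mu|}+\frac{Y_{t-1}}{|Y_{t-1}|},\qquad Y_t=R_t+\frac{T-t}2\,\hat\mu .$$

If $Y_{t-1}=0$, take $b_t=\hat\mu$. If the formula gives $b_t=0$, take a unit vector orthogonal to $\hat\mu$ and $V$. If $\hat\mu=0$, use any loadings.

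The columns $(\hat\mu,V)$ minimize unexplained variance in the training sample subject to zero pricing error, which is the $\gamma=\infty$ form of RP-PCA. Step 3 tilts one column in response to past residuals. The rule uses the horizon $T$, but no future returns and no tuning parameter.

## 3. Illustration

**Example 1 (A good score on every data set).** Include $R_{t-1}$ among the columns of $\Lambda_t$. Then $M_tX_t$ is orthogonal to $R_{t-1}$, so for every sequence of returns
$$\mathrm{RMS}^2=\frac1T\cdot\frac1{NT}\sum_{t=1}^T|M_tX_t|^2 .$$
This is Blackwell's Pythagorean step. The right-hand side is what a correct model with residuals of the same size would score on average.

**Going below the benchmark.** A nonzero risk premium lets a rule cancel past residuals. The matrix $H_t=2M_t-I$ is orthogonal, and
$$M_t\mu=\tfrac12\mu+\tfrac12H_t\mu .$$
Suppose that $\hat\mu=\mu$. Then
$$Y_t=Y_{t-1}+\tfrac12H_t\mu+M_t(X_t-\mu),\qquad Y_0=\tfrac T2\mu,\qquad Y_T=R_T. \tag{1}$$

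⇒ The drift of $Y_t$ always has length $|\mu|/2$, and the loadings choose its direction. The vector $b_t$ points the drift at the origin.

The resulting limit, as a fraction of the benchmark, is:

| $\kappa$ | 0.5 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\varphi(\kappa)$ | 0.82 | 0.71 | 0.54 | 0.31 | 0.15 |

## 4. Statistical Model

### 4.1 General limit

**Theorem 1 (Finite-sample lower bound).** Let Assumption 1 hold with $U_0>0$. For every $N$, $T$ and loading rule,
$$E[\mathrm{RMS}^2]\ \ge\ \frac{U_0}{NT}\,\varphi\!\left(\frac{T|\mu|^2}{U_0}\right)^2 .$$

Asymptotically, $U_0$ can be replaced by $U$, and the bound then becomes exact.

**Assumption 2 (Asymptotics).** $T\to\infty$ and $K$ is fixed. The dimension $N$ and the law of $X_t$ may depend on $T$. For a constant $C$:

1. $E|X_t|^4\le CU^2$;
2. $\kappa\ge1/C$;
3. $\|\Sigma\|=o\big(UL(\kappa)\big)$.

Condition 1 bounds fourth moments and keeps the unexplained share of variation away from zero. Given the first two conditions, the third holds if either $\kappa\to\infty$ or $\|\Sigma\|/\operatorname{tr}\Sigma\to0$. No factor structure is required. For example, any fixed law with four moments, $\mu\neq0$ and $U>0$ qualifies.

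**Theorem 2 (Sharp limit).** Let Assumptions 1 and 2 hold, and put
$$\mathrm{RMS}_*=\varphi(\kappa)\,\mathrm{RMS}_0=\frac{U\,L(\kappa)}{|\mu|\,T\sqrt N}.$$

1. For every sequence of loading rules and every $\varepsilon>0$,
$$P\big(\mathrm{RMS}\ge(1-\varepsilon)\mathrm{RMS}_*\big)\to1 .$$
2. If $T_0L(\kappa)/T\to\infty$, steered RP-PCA satisfies $\mathrm{RMS}/\mathrm{RMS}_*\xrightarrow{p}1$. It also satisfies
$$\frac1{TU}\sum_{t=1}^T\operatorname{tr}(M_t\Sigma)\xrightarrow{p}1,\qquad \mathrm{PE}^2=O_p\big(L(\kappa)\,\mathrm{RMS}_0^2\big).$$

⇒ The limit is reached with no first-order increase in unexplained variance.

The next two subsections apply the theorem to the following model.

**Assumption 3 (Factor model).** Assumption 1 holds, $N,T\to\infty$, and $X_t=\Lambda F_t+e_t$ with a nonrandom $N\times K$ matrix $\Lambda$.

1. The factors are i.i.d. with a fixed law, mean $\mu_F\ne0$, positive definite covariance $\Sigma_F$ and finite eighth moments.
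2. The residuals are i.i.d. $N(0,\Sigma_e)$ and independent of the factors. The norm $\|\Sigma_e\|$ is bounded, and $\operatorname{tr}\Sigma_e/N\to\sigma_e^2>0$.

In this model $U/N\to\sigma_e^2$. Both the benchmark and the root-mean-square score of the true loadings are asymptotic to $\sigma_e/\sqrt T$.

### 4.2 Weak Factor Model

**Corollary 1.** Let Assumption 3 hold with $\Lambda^\top\Lambda=I_K$ and $N/T\to c\in(0,\infty)$. Every sequence of rules satisfies
$$\sqrt T\,\mathrm{RMS}\ \ge\ \sigma_e\,\varphi\!\left(\frac{|\mu_F|^2}{c\,\sigma_e^2}\right)-o_p(1).$$
If $T_0/T\to\infty$, then $\sqrt T\,\mathrm{RMS}$ converges in probability to this constant for steered RP-PCA.

⇒ With weak factors, no rule improves the rate. The best constant depends on risk premia and not on factor variances.

When $T_0$ is only proportional to $T$, the lower bound still holds, but I do not claim that a data-based rule attains it.

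### 4.3 Strong Factor Model

Now let $\Lambda^\top\Lambda/N\to\Sigma_\Lambda$, a positive definite matrix. Put $m=(\mu_F^\top\Sigma_\Lambda\mu_F)^{1/2}$, the limiting root-mean-square expected return.

**Corollary 2.** Let Assumption 3 hold with strong factors. With no restriction on $N/T$, every sequence of rules satisfies
$$\mathrm{RMS}\ \ge\ \big(1-o_p(1)\big)\,\frac{\sigma_e^2}{m}\,\frac{\log T}{T}.$$
If $T_0/T$ is bounded away from zero, steered RP-PCA attains this rate and constant. Under the same condition, the steered rule with a single column has $\mathrm{RMS}=O_p(\log T/T)$.

⇒ A one-factor rule beats the true $K$-factor model by a factor of order $\sqrt T/\log T$.

Steering is deliberate, but ordinary RP-PCA also cancels past residuals. In period $t$, *rolling RP-PCA* uses the top $K$ eigenvectors of
$$\Omega_t=\frac1{T_0}\sum_{s=t-T_0}^{t-1}X_sX_s^\top+\gamma\bar X_t\bar X_t^\top ,$$
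where $\bar X_t$ is the mean over the same window. Covariance PCA is the case $\gamma=-1$.

**Theorem 3 (Rolling RP-PCA).** Let Assumption 3 hold with strong factors, $\sqrt T/N\to0$ and $T_0/T\to r\in(0,1]$. Fix $\gamma\ge-1$ and define
$$\theta^2=\mu_F^\top\Sigma_F^{-1}\mu_F,\qquad p=\frac{(1+\gamma)\theta^2}{1+(1+\gamma)\theta^2},\qquad q=p^2+\theta^2(1-p)^2 .$$
Then
$$\frac{E[\mathrm{RMS}^2]}{\mathrm{RMS}_0^2}\to1-(2-r)p+\Big(1-\frac r3\Big)q,\qquad \frac{E[\mathrm{PE}^2]}{\mathrm{RMS}_0^2}\to\frac qr .$$

**Corollary 3 (Reversed ranking).** Under the conditions of Theorem 3, the limiting true pricing error is minimized at $\gamma=0$. The limiting score is minimized at
$$\gamma^*=\Big(\frac6r-3\Big)\Big(1+\frac1{\theta^2}\Big).$$
On $[0,\gamma^*]$, the score strictly decreases in $\gamma$ while the true pricing error strictly increases.

**Example 2.** Pelger and Lettau use a 120-month window in a sample of 606 months, so $r=120/486$. Take $\theta=0.305$, the Sharpe ratio they report for RP-PCA on size and accrual portfolios. Then $\gamma^*\approx250$. The square roots of the two limits are:

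| $\gamma$ | Out-of-sample score | True pricing error |
|---|---|---|
| $-1$ (PCA) | 1.04 | 0.61 |
| 0 | 0.96 | 0.59 |
| 10 | 0.61 | 1.06 |
| 100 | 0.41 | 1.82 |

⇒ Moving from PCA to $\gamma=100$ lowers the score by about 60% and roughly triples the true pricing error.

This is a calculation within the strong factor model, not a reanalysis of their data. It shows that RP-PCA can have a large out-of-sample advantage over PCA when there is no weak factor to detect.

## 5. Extension: A Hold-Out Score

Squaring $\hat\alpha$ lets errors from different periods cancel. Multiplying it by an independent estimate of $\mu$ removes this effect in expectation.

**Proposition 1.** Let Assumption 1 hold. Let $\tilde X$ be the mean of $T_1$ further returns, observed after period $T$, and put $J=\hat\alpha^\top\tilde X/N$. For every loading rule, $E[J]=E[\mathrm{PE}^2]$ and
$$E\big[(J-\mathrm{PE}^2)^2\big]\le\frac{\|\Sigma\|}N\left(\frac{E[\mathrm{PE}^2]}T+\frac{E[\mathrm{RMS}^2]}{T_1}\right).$$

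⇒ The expected value of $J$ is minimized exactly by the rules that price all assets in every period.

## 6. Conclusion

**Methodology.** For i.i.d. returns, minimizing the out-of-sample RMS pricing error is a steering problem. Under Assumption 2 its asymptotic value has a closed form, which a feedback version of RP-PCA attains given enough training data.

**Implications.** The true model does not minimize the score, and excluding look-ahead does not make the score a valid ranking of pricing ability. These results concern this one criterion. They do not address the Sharpe ratios of RP-PCA factors or its ability to detect weak factors.

## Appendix

Write $\xi_t=X_t-\mu$. Constants $C$ may change from line to line. All statements are equivariant under a common rescaling of returns.

### A.1 Three lemmas

**Lemma 1 (Reference path).** For $u>0$, let $d$ solve
$$d'=-\frac12+\frac u{2d},\qquad d(0)=\frac T2 .$$
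Then $d$ is positive and monotone, and $d(T)=uL(T/u)$. The function $g(s)=d(s)-(T-s)/2$ increases from $0$ to $d(T)$ on $[0,T]$. With $d_t=d(t)$ and $u_t=d_t^2-(d_{t-1}-\frac12)^2$,
$$u-\frac u{2\min_{[0,T]} d}\le u_t\le u .$$

*Proof.* The equation is autonomous with stable equilibrium $u$, so $d$ moves monotonically from $T/2$ toward $u$. We have $g'=u/(2d)>0$ and $(d-u)'=-(d-u)g'/u$. Hence $(d-u)\mathrm e^{g/u}$ is constant. Comparing $s=0$ with $s=T$ gives
$$\big(d(T)/u-1\big)\mathrm e^{d(T)/u}=T/(2u)-1,$$
which identifies $d(T)$.

The function $(d(s)-(t-s)/2)^2$ has derivative $u-u(t-s)/(2d(s))$. Integrating over $[t-1,t]$ gives the bounds on $u_t$. ∎

**Lemma 2 (Exchanging one loading).** Let $\nu$ be a unit vector and let $P=I-M$ be a nonzero orthogonal projection. Choose a unit vector $b$ in the range of $P$ with $P\nu\in\operatorname{span}(b)$. Then $M'=M+bb^\top-\nu\nu^\top$ is an orthogonal projection with the same rank as $M$. It satisfies $M'\nu=0$ and
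$$|\operatorname{tr}(M'\Sigma)-\operatorname{tr}(M\Sigma)|\le\|\Sigma\|\,|M\nu| .$$

*Proof.* The range of $P-bb^\top$ is orthogonal to $\nu$, which gives the claims about $M'$. The only possibly nonzero eigenvalues of $bb^\top-\nu\nu^\top$ are $\pm(1-(b^\top\nu)^2)^{1/2}=\pm|M\nu|$. The inequality follows from $0\preceq\Sigma\preceq\|\Sigma\|I$. ∎

**Lemma 3 (A Hájek–Rényi type bound).** Let $Q_t$ be a square-integrable martingale with $Q_0=0$ and predictable variation $\langle Q\rangle_t$. For $\lambda,x>0$,
$$P\left(\max_{t\le T}\frac{|Q_t|}{\lambda+\langle Q\rangle_t}>\frac{2x}{\sqrt\lambda}\right)\le\frac1{x^2}.$$

*Proof.* The martingale $\tilde Q_t=\sum_{s\le t}(Q_s-Q_{s-1})/(\lambda+\langle Q\rangle_s)$ has variance at most $1/\lambda$. Summation by parts gives $|Q_t|\le2(\lambda+\langle Q\rangle_t)\max_{s\le t}|\tilde Q_s|$. Apply Doob's maximal inequality. ∎

### A.2 Proof of Theorem 1

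Rescale so that $|\mu|=1$. Let $Y_t=R_t+(T-t)\mu/2$ and $y_t=(E|Y_t|^2)^{1/2}$. Equation (1) holds for every rule. By the triangle inequality in $L^2$,
$$y_t^2=E\big|Y_{t-1}+\tfrac12H_t\mu\big|^2+E\operatorname{tr}(M_t\Sigma)\ge\big(y_{t-1}-\tfrac12\big)^2+U_0 .$$
Apply Lemma 1 with $u=U_0$. We have $y_0=d_0$, $d_{t-1}\ge(T-t+1)/2\ge\frac12$ and $u_t\le U_0$. Induction gives $y_t\ge d_t$. Thus $E|R_T|^2\ge U_0^2L(T/U_0)^2$, and dividing by $NT^2$ proves the claim. ∎

### A.3 An expansion valid for every rule

Consider a sequence of models satisfying Assumption 1 with $\Sigma\neq0$, together with nonrandom unit vectors $\nu$ and numbers $u>0$. Put $\delta=\mu-\nu$ and $D=uL(T/u)$. Suppose that $T\to\infty$ and
$$E|\xi_t|^4\le Cu^2,\quad u\ge\frac1C,\quad\frac Tu\ge\frac1C,\quad\|\Sigma\|=o(D),\quad T|\delta|^2=o(D). \tag{H}$$

Take $d$ and $g$ from Lemma 1. Let $\pi_T=1$ and $\pi_{t-1}=\pi_t\big(1-1/(2d_{t-1})\big)$. For any rule, define
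$$Y_t=R_t+\frac{T-t}2\nu,\qquad Z_t=Y_{t-1}+d_{t-1}H_t\nu,\qquad G_t=\pi_t\big(|Y_t|^2-d_t^2\big),$$
$$S_t=\sum_{s=1}^t\frac{\pi_s|Z_s|^2}{2d_{s-1}},\qquad B_t=\sum_{s=1}^t|M_s\nu|^2,\qquad A_t=D^2+S_t+DB_t .$$

**Lemma 4 (Weights).** Under (H), $D\to\infty$, $u\le CD$ and $u/D^2\to0$. There is $c_0>0$ such that, for large $T$, we have $0<\pi_t\le1$ and
$$\min_{[0,T]} d\ge c_0D,\qquad c_0D\le\pi_td_t\le D,$$
$$\sum_{t=1}^T\frac{\pi_t}{2d_{t-1}}\le1,\qquad\sum_{t=1}^T\pi_t\le\frac{CD^2}u,\qquad\sum_{t=1}^T\pi_t^2\le CD .$$

*Proof.* Both $u$ and $T/u$ are bounded below, and their product diverges. Hence $uL(T/u)$ and $uL(T/u)^2$ diverge, while $L(T/u)$ is bounded below. This proves the first three claims.

By concavity of $L$, the ratio $d(0)/D=(T/u)/(2L(T/u))$ is bounded below. Since $d$ is monotone, $\min d\ge D/C$. In particular, $0<\pi_t\le1$ for large $T$.

Put $\Delta g_t=g(t)-g(t-1)$. Then
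$$\pi_{t-1}d_{t-1}=\pi_t\big(d_{t-1}-\tfrac12\big)=\pi_td_t\big(1-\Delta g_t/d_t\big).$$
The positive numbers $\Delta g_t/d_t$ are at most $Cu/D^2\to0$, and their sum is bounded. Since $\pi_Td_T=D$, both bounds on $\pi_td_t$ follow.

The first sum telescopes to $1-\pi_0$. On $[t-1,t]$ we have $d\le d_t+\frac12\le2d_t$, so $\Delta g_t\ge u/(4d_t)$. Therefore $\sum\pi_t\le D\sum1/d_t\le4D^2/u$. Finally,
$$\sum_t\pi_t^2\le D^2\sum_t\max\{c_0D,(T-t)/2\}^{-2}\le CD.\qquad∎$$

**Lemma 5 (Expansion).** Under (H), for every sequence of rules and uniformly in $t\le T$,
$$G_t=S_t+\sum_{s=1}^t\pi_s\big(\operatorname{tr}(M_s\Sigma)-u\big)+o_p(1)A_t, \tag{2}$$
$$\nu^\top R_t=B_t+o_p(1)(D+B_t), \tag{3}$$
$$\|\Sigma\|\sum_{s=1}^t\pi_s|M_s\nu|=o(1)A_t. \tag{4}$$

*Proof.* Let $\bar Y_t=Y_{t-1}+\frac12H_t\nu$ and $\zeta_t=\delta+\xi_t$, so that $Y_t=\bar Y_t+M_t\zeta_t$. Since $|H_t\nu|=1$, expanding the squares gives
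$$|\bar Y_t|^2-\big(d_{t-1}-\tfrac12\big)^2=\Big(1-\frac1{2d_{t-1}}\Big)\big(|Y_{t-1}|^2-d_{t-1}^2\big)+\frac{|Z_t|^2}{2d_{t-1}} .$$
Put $a_t=\pi_tM_t\bar Y_t$. As $G_0=0$, we obtain the exact identity
$$G_t=S_t+2\sum_{s=1}^ta_s^\top\zeta_s+\sum_{s=1}^t\pi_s\big(|M_s\zeta_s|^2-u_s\big). \tag{5}$$

Because $M_sH_s=M_s$, we have $M_s\bar Y_s=M_sZ_s-(d_{s-1}-\frac12)M_s\nu$. Lemma 4 gives $|a_s|\le\pi_s|Z_s|+D|M_s\nu|$ and $\pi_sd_{s-1}\le2D$. Thus
$$\sum_{s=1}^t|a_s|^2\le8DS_t+2D^2B_t\le8DA_t .$$

The terms in (5) are bounded as follows, using $A_t\ge D^2$.

- The martingale $\sum a_s^\top\xi_s$ has predictable variation at most $8\|\Sigma\|DA_t$. Lemma 3 with $\lambda=\|\Sigma\|D^3$ bounds it uniformly by $O_p\big((\|\Sigma\|/D)^{1/2}\big)A_t=o_p(1)A_t$.
- By Cauchy–Schwarz, $|\sum a_s^\top\delta|\le(8T|\delta|^2DA_t)^{1/2}=o(1)A_t$.
- Since $D/T$ is bounded, $|\delta|\to0$ and $E|\zeta_s|^4\le Cu^2$. The martingale $\sum\pi_s\big(|M_s\zeta_s|^2-\operatorname{tr}(M_s\Sigma)-|M_s\delta|^2\big)$ therefore has variance at most $Cu^2D=o(D^4)$. By Doob's inequality its maximum is $o_p(D^2)$.
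- We have $\sum\pi_s|M_s\delta|^2\le T|\delta|^2=o(D)$.
- Lemmas 1 and 4 give $0\le\sum\pi_s(u-u_s)\le CD$.

These bounds prove (2).

For (3), write
$$\nu^\top R_t=B_t+\sum_{s=1}^t(M_s\nu)^\top\delta+\sum_{s=1}^t(M_s\nu)^\top\xi_s .$$
The first sum is at most $(T|\delta|^2B_t)^{1/2}=o(1)(D+B_t)$ in absolute value. The second has predictable variation at most $\|\Sigma\|B_t$. Lemma 3 with $\lambda=\|\Sigma\|D$ bounds it by $o_p(1)(D+B_t)$.

The left side of (4) is at most $\|\Sigma\|(CDB_t)^{1/2}\le o(D)\sqrt{A_t}=o(1)A_t$. ∎

### A.4 Proof of Theorem 2

Rescale so that $|\mu|=1$. Assumption 2 then gives $U\ge1/C$, $\operatorname{tr}\Sigma\le CU$ and $E|\xi_t|^4\le CU^2$.

**Part 1.** Take $\nu=\mu$ and $u=U$. Condition (H) holds, and $D=T\sqrt N\,\mathrm{RMS}_*$. By Lemma 2,
$$\operatorname{tr}(M_s\Sigma)\ge U-\|\Sigma\||M_s\mu| .$$
This inequality is trivial if $M_s=I$. By Lemma 5, there is a nonnegative $\eta=o_p(1)$ with
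$$|R_T|^2-D^2=G_T\ge S_T-\eta A_T,\qquad B_T\le|R_T|+\eta(D+B_T).$$
Suppose $\eta\le\frac14$ and $|R_T|\le D$. The second inequality gives $B_T\le2D$. The first then gives
$$|R_T|^2\ge D^2+(1-\eta)S_T-3\eta D^2\ge(1-3\eta)D^2 .$$
This proves Part 1.

**Part 2, Step 1: the training sample.** Since $E|\hat\mu-\mu|^2\le CU/T_0$,
$$T|\hat\mu-\mu|^2=o_p\big(UL(\kappa)\big),\qquad|\hat\mu-\mu|^2=o_p\big(L(\kappa)/\kappa\big)=o_p(1). \tag{6}$$
Also $L(\kappa)\le\sqrt\kappa\le C\sqrt T$, so $T_0\to\infty$. The fourth-moment bound gives $\|\hat\Sigma-\Sigma\|_F=O_p(U/\sqrt{T_0})=o_p(U)$.

Let $\hat M$ project onto the complement of the span of $(\hat\mu,V)$, and put $\hat U=\operatorname{tr}(\hat M\Sigma)$. Lemma 2 with $\nu=\mu$ gives $\hat U\ge U-\|\Sigma\||\hat\mu-\mu|$.

For the reverse inequality, apply Lemma 2 with $\nu=\hat\mu/|\hat\mu|$ to a projection attaining $U$. This yields $M'$ with $M'\hat\mu=0$ and $\operatorname{tr}(M'\Sigma)\le U+o_p(U)$. By the choice of $V$, $\operatorname{tr}(\hat M\hat\Sigma)\le\operatorname{tr}(M'\hat\Sigma)$. Hence
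$$\hat U\le\operatorname{tr}(M'\Sigma)+\sqrt{2K}\,\|\hat\Sigma-\Sigma\|_F .$$
Thus $\hat U/U\xrightarrow{p}1$.

The evaluation returns are independent of the training sample. After conditioning, it is therefore enough to treat nonrandom sequences of training samples along which the relations in (6) hold deterministically and $\hat U/U\to1$.

Put $\nu=\hat\mu/|\hat\mu|$ and $u=\hat U/|\hat\mu|^2$, and rescale returns by $1/|\hat\mu|\to1$. Concavity of $L$ and $L(0+)=0$ give $D/(UL(\kappa))\to1$. Hence (H) holds.

**Step 2: the steered rule.** Every residual is orthogonal to $V$, and so are $Y_{t-1}$ and $b_t$. When $Y_{t-1}\neq0$, the choice of $b_t$ gives $H_t\nu=-Y_{t-1}/|Y_{t-1}|$. In all cases,
$$|Z_t|=\big||Y_{t-1}|-d_{t-1}\big|. \tag{7}$$
Exchanging $b_t$ for $\nu$ turns $M_t$ into $\hat M$. Lemma 2 therefore gives
$$|\operatorname{tr}(M_t\Sigma)-u|\le\|\Sigma\||M_t\nu|. \tag{8}$$
By Lemma 5, there is a nonnegative $\eta=o_p(1)$ such that, for all $t\le T$,
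$$|G_t-S_t|\le\eta A_t,\qquad B_t\le\nu^\top R_t+\eta(D+B_t). \tag{9}$$

**Step 3: tracking the reference path.** Fix $0<\varepsilon<\min\{1,c_0/2\}$. Work on the event $\eta\le\min\{1/4,c_0\varepsilon/12\}$, whose probability tends to one. I claim that
$$\big||Y_t|-d_t\big|\le\varepsilon D\qquad\text{for all }t\le T.$$

The claim holds at $t=0$. Suppose it holds at all times before $t$. By (7) and Lemma 4, $S_t\le\varepsilon^2D^2$. Moreover,
$$\nu^\top R_{t-1}\le|Y_{t-1}|-\frac{T-t+1}2\le g(t-1)+\varepsilon D\le2D .$$
By (9), $B_{t-1}\le3D$. For large $T$ this gives $B_t\le3D+1\le4D$ and $A_t\le6D^2$. Hence $|G_t|\le(\varepsilon^2+6\eta)D^2\le c_0\varepsilon D^2$, and
$$\big||Y_t|-d_t\big|\le\frac{|G_t|}{\pi_td_t}\le\varepsilon D .$$
This completes the induction. Taking $t=T$ shows that $|R_T|/D\xrightarrow{p}1$.

**Step 4: the remaining claims.** On the same event, $B_T\le4D$. By (8) and Cauchy–Schwarz,
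$$\frac1T\sum_t|\operatorname{tr}(M_t\Sigma)-u|\le2\|\Sigma\|\sqrt{D/T}=o(U)\,\big(L(\kappa)^3/\kappa\big)^{1/2}=o(U).$$
Finally, $\sum_t|M_t\mu|^2\le2B_T+2T|\delta|^2=O_p(UL(\kappa))$. Dividing by $NT$ gives the bound on $\mathrm{PE}^2$. ∎

### A.5 Proof of Corollaries 1 and 2

Let $M_\Lambda$ project onto the complement of the columns of $\Lambda$. Since $M_\Lambda\mu=0$ and $\Sigma\succeq\Sigma_e$,
$$\operatorname{tr}\Sigma_e-K\|\Sigma_e\|\le U\le\operatorname{tr}(M_\Lambda\Sigma_e)\le\operatorname{tr}\Sigma_e. \tag{10}$$
Thus $U\sim N\sigma_e^2$. In both models, $E|X_t|^4=O(N^2)$.

With weak factors, $\|\Sigma\|$ is bounded and $\kappa\to|\mu_F|^2/(c\sigma_e^2)$. With strong factors, $\|\Sigma\|=O(N)$ and $\kappa\sim Tm^2/\sigma_e^2$, so $L(\kappa)\sim\log T$. Assumption 2 holds in both cases, and Theorem 2 applies.

For a single column in the strong model, the corresponding $U$ lies between $\operatorname{tr}\Sigma_e-\|\Sigma_e\|$ and $\operatorname{tr}\Sigma$. It is still of order $N$, so Theorem 2 gives the same rate. ∎

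### A.6 Proof of Theorem 3 and Corollary 3

Divide returns by $\sqrt N$. Now $\Lambda^\top\Lambda\to\Sigma_\Lambda$, $\|\Sigma_e\|=O(1/N)$, $U\to\sigma_e^2$ and $E|X_t|^8=O(1)$. Put
$$\Gamma=\Sigma_F+(1+\gamma)\mu_F\mu_F^\top,\qquad\Omega=\Lambda\Gamma\Lambda^\top,\qquad\Delta_t=\Omega_t-\Omega .$$
Note that $E[X_tX_t^\top]+\gamma\mu\mu^\top=\Omega+\Sigma_e$.

For an average $\bar z$ of $n$ centered i.i.d. Euclidean vectors, the Marcinkiewicz–Zygmund inequality gives $E|\bar z|^k\le C_kn^{-k/2}E|z_1|^k$ for $k\ge2$, with $C_k$ independent of the dimension. Apply it, after centering, to $X_sX_s^\top$ with $k=4$ and to $X_s$ with $k=8$. This gives
$$E\|\Delta_t\|^4=O(T^{-2}+N^{-4})=O(T^{-2}).$$

**Linearization.** We have $\Omega_t\succeq0$, and $\Omega$ has rank $K$. Weyl's inequality gives $\|M_t\Omega_t\|\le\|\Delta_t\|$, so $\|M_t\Omega\|\le2\|\Delta_t\|$. The nonzero eigenvalues of $\Omega$ are bounded below, and $M_t$ and $M_\Lambda$ have equal rank. Therefore
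$$\|M_t-M_\Lambda\|=\|M_t(I-M_\Lambda)\|\le C\|\Delta_t\| .$$
The bounded vector $v=\Lambda(\Lambda^\top\Lambda)^{-1}\Gamma^{-1}\mu_F$ satisfies $\Omega v=\mu$ and $M_\Lambda v=0$. Since $M_t$ commutes with $\Omega_t$,
$$M_t\mu=M_t\Omega_tM_tv-M_t\Delta_tv=-M_\Lambda\Omega_tv+O(\|\Delta_t\|^2).$$

With sums and bars taken over the window,
$$M_\Lambda\Omega_tv=M_\Lambda\Big[\frac1{T_0}\sum_se_s\big(F_s^\top\Gamma^{-1}\mu_F+e_s^\top v\big)+\gamma\,\bar e_t\,\bar X_t^\top v\Big].$$
The average of $e_se_s^\top v$ has mean $O(1/N)$ and total variance $O(1/(NT))$. The term $\bar e_t(\bar X_t-\mu)^\top v$ is $O(1/T)$ in $L^2$. Hence, uniformly in $t$,
$$M_t\mu=-\frac1{T_0}\sum_{s=t-T_0}^{t-1}\psi_sM_\Lambda e_s+o_{L^2}(T^{-1/2}),\qquad\psi_s=(F_s+\gamma\mu_F)^\top\Gamma^{-1}\mu_F. \tag{11}$$

**The two limits.** Since $\Gamma^{-1}\mu_F=(1-p)\Sigma_F^{-1}\mu_F$, we have $E\psi_s=p$ and $E\psi_s^2=q$. The summands in (11) are independent and centered. Together with (10), this gives $E|M_t\mu|^2=qU/T_0+o(1/T)$, which is the limit for $\mathrm{PE}^2$.

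For the score, write
$$R_T=\sum_tM_t\mu+\sum_tM_\Lambda e_t+\sum_t(M_t-M_\Lambda)\xi_t .$$
The last sum is a martingale with second moment $O(1)$. Let $\omega_s$ be the number of the $T$ windows that contain $s$, divided by $T_0$. By (11),
$$R_T=\sum_{s=1-T_0}^T\big(\mathbf 1_{\{s\ge1\}}-\omega_s\psi_s\big)M_\Lambda e_s+o_{L^2}(\sqrt T).$$
As a function of $s/T$, the weight $\omega_s$ converges to a trapezoid. It rises linearly on $[-r,0]$, equals one on $[0,1-r]$, and falls linearly on $[1-r,1]$. Thus
$$\frac1T\sum_{s\ge1}\omega_s\to1-\frac r2,\qquad\frac1T\sum_s\omega_s^2\to1-\frac r3 .$$
By independence, $E|R_T|^2/(TU)\to1-2p(1-r/2)+q(1-r/3)$. This proves Theorem 3.

**Corollary 3.** The number $p$ is strictly increasing in $\gamma$, and
$$\frac{dq}{dp}=\frac{2\gamma\theta^2}{1+\theta^2+\gamma\theta^2}$$
has the sign of $\gamma$. The derivative of the limiting squared score with respect to $p$ is $-(2-r)+(1-r/3)\,dq/dp$. It has the sign of $r\gamma\theta^2-(6-3r)(1+\theta^2)$, which is the sign of $\gamma-\gamma^*$. ∎

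### A.7 Proof of Proposition 1

Since $\mu^\top M_t\mu=|M_t\mu|^2$,
$$J-\mathrm{PE}^2=\frac1{NT}\sum_{t=1}^T(M_t\mu)^\top\xi_t+\frac1N\hat\alpha^\top(\tilde X-\mu).$$
The first term is a sum of martingale differences. The second has conditional mean zero given $\mathcal F_T$. Both are therefore centered, and they are uncorrelated. Their second moments are at most $\|\Sigma\|E[\mathrm{PE}^2]/(NT)$ and $\|\Sigma\|E[\mathrm{RMS}^2]/(NT_1)$, respectively. ∎
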